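# Root-N Instrumental Variable Regression and Policy Learning with Singular Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$N$ guarantees for non-linear instrumental variable (IV) regression, including the one stated for DML-IV by Shao et al. (2024), assume an identified parameter and a Jacobian of full rank. A neural network with one redundant unit has neither. We remove both conditions for all analytically parameterised classes, which include tanh, sigmoid, softplus, SiLU and GELU networks of any fixed depth and width with bounded weights. If the instrument is complete, our estimator has uniform error $O(\sqrt{\ln(2/\zeta)/N})$ with probability $1-\zeta$, however ill-posed the problem and however inaccurate the first stage. If the first stage is consistent, at any rate, the estimator is asymptotically equivalent to an oracle that knows it. We identify the limit law, which is non-Gaussian in general and is the efficient normal law in the regular case. The induced policy has suboptimality $O(N^{-1/2})$, improving to $o(N^{-1/2})$ when optimal actions are unique and to $O(N^{-1})$ under quadratic growth. For incomplete instruments we determine the local minimax rate. Finally, we show that an activation with a single kink admits no polynomial rate valid for all widths.

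## 1 Introduction

Decision policies are often learnt from logs in which the actions responded to information that was never recorded. A retailer who discounts whenever demand is about to fall will record low sales at low prices, and a regression on these records will recommend raising them. An *instrumental variable* (IV), such as a change in wholesale cost, moves the action independently of this hidden confounder and makes its causal effect learnable.

Shao et al. (2024) study this problem with neural networks. Their main result, Theorem 3.4, states that the parameters fitted by their DML-IV algorithm are asymptotically normal at rate $N^{-1/2}$, and they deduce an $O(N^{-1/2})$ suboptimality bound. The argument requires a unique true parameter, a non-singular Jacobian, and first-stage errors of order $o(N^{-1/4})$. The statement also needs a correction, which we explain in Appendix A.

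When the first two conditions hold, classical methods can dispense with the third. The first two are the real obstacle for networks. Permuting hidden units changes the parameter but not the function, and a dead or duplicated unit makes the Jacobian singular. Near such a point the class need not be a manifold, and its tangent directions can span an infinite-dimensional space. On that space the conditional expectation given the instrument may have no bounded inverse, so one might expect slow nonparametric rates.

We show that this does not happen. The normalised differences of an analytic class form a compact set, even at singular points, and an injective operator is bounded below on such a set. We build an estimator, *Singular DML-IV* (SDML-IV), on this fact.

**Novel Contributions.**

- We prove a finite-sample $N^{-1/2}$ bound in the uniform norm. It needs no parameter identification, rank condition, source condition or first-stage accuracy (Theorem 3.2(a)).
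- We derive the limit law at singular as well as regular points, and show that a consistently estimated first stage is as good as a known one (Theorem 3.2(b)).
- We obtain suboptimality bounds in the same generality, including rates faster than $N^{-1/2}$ (Theorem 3.3).
- We find the optimal rate when our identification assumption fails (Theorem 4.1). We also show that, among piecewise analytic activations, the guarantee holds for all architectures exactly when the activation is analytic (Theorem 4.2).

### 1.1 Related Works

**IV Regression.** For identified parameters with full rank, Chamberlain (1987) derived the efficiency bound, and Newey (1990) obtained efficiency with nonparametrically estimated instruments. Domínguez and Lobato (2004) combine a continuum of moments with an efficient update. We follow this two-step plan, starting from the kernel criterion of Zhang et al. (2020). Dovonon and Hall (2018) and Kruiniger (2023) treat a rank deficiency of one with second-order identification. Results for general function classes make other demands. Dikkala et al. (2020) bound the projected error using a sufficiently rich test class, and Kang et al. (2026) obtain nonparametric rates under smoothness and link conditions. These results allow growing classes, whereas ours concern a fixed one.

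**Double Machine Learning (DML).** We use cross-fitting as in Chernozhukov et al. (2018). Shao et al. (2025) extend DML-IV to conditional moment restrictions, keeping the Jacobian and $o(N^{-1/4})$ conditions. Ghassami et al. (2025) debias the projected loss, and bound the structural error under a source condition with second-order nuisance terms. Our second-stage loss is related to theirs and to Newey's update.

**Singular Models.** Tangent-cone limits go back to Chernoff (1954) and Geyer (1994), and Drton (2009) verified the required regularity for semialgebraic models. Watanabe (2009) uses resolution of singularities to factorise function-valued analytic maps and control normalised likelihood ratios. This is the closest antecedent of our Lemma 3.1. Rynkiewicz (2013) analyses redundant networks through normalised differences. These works do not treat confounding or an unknown inverse problem.

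**Analytic Inverse Problems.** Cârstea (2026) deduces Hölder stability from uniqueness. Alberti et al. (2026) use compactness of normalised secants on embedded manifolds with an injective differential. Grohs and Trödler (2026) prove Lipschitz sampling stability for tanh networks on compact sets of full-rank parameters. We need a Lipschitz bound across the singular parameters too. To our knowledge, neither a root-$N$ rate nor a limit law was known for IV regression over general singular analytic classes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_\infty$ for the supremum norm, essential for random variables, and $\|\cdot\|_2$ for the $L_2$ norm. The empirical mean is $P_N$, and $\|u\|_N^2=P_Nu^2$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, $\zeta$ and the varying arguments. A map into a Banach space is *analytic* if it is locally the sum of an absolutely convergent power series. All minimisers are global and chosen measurably.

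### 2.2 Contextual IV Setting

We observe $N$ independent copies of a context $C$, an instrument $Z$, an action $A$ and an outcome $R$, all in Euclidean spaces. In the contextual IV model (Hartford et al., 2017),
$$R=f_r(C,A)+\epsilon,\qquad \mathbb E\epsilon=0,\qquad Z\perp\!\!\!\perp\epsilon\mid C,$$
and the target is $h_0(C,A)=f_r(C,A)+\mathbb E[\epsilon\mid C]$. Put $X=(C,A)$, $W=(C,Z)$ and $U=R-h_0(X)$. Our upper bounds use only the consequence
$$\mathbb E[U\mid W]=0.\tag{1}$$

**Assumption 2.1.**

(a) $X$ takes values in a compact set $\mathcal X$. The set $\Theta\subset\mathbb R^d$ is compact, connected and semialgebraic, for example a box. The map $\theta\mapsto h_\theta\in C(\mathcal X)$ is analytic near $\Theta$ and non-constant on $\Theta$.

(b) Equation (1) holds, with $h_0\in\mathcal H:=\{h_\theta:\theta\in\Theta\}$.

(c) $|R|\le B$, and $\|h\|_\infty\le B$ for all $h\in\mathcal H$.

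By Cauchy's estimates, the analyticity in (a) holds whenever $h_\theta(x)$ is jointly analytic in $(\theta,x)$ near $\Theta\times\mathcal X$. This covers every network with analytic activations.

### 2.3 Offline IV Bandit

For a test distribution $P_{\rm test}$ on contexts, a policy $\pi$ with values in the action set $\mathcal A$ has value $V(\pi)=\int h_0(c,\pi(c))\,dP_{\rm test}(c)$. Let $\pi^*(c)$ maximise $h_0(c,\cdot)$, and set $\mathrm{subopt}(\pi)=V(\pi^*)-V(\pi)$.

### 2.4 Two-Stage IV Regression

The first stage is the operator $Tf=\mathbb E[f(X)\mid W]$, defined through a regular conditional distribution. The *tangent cone* of $\mathcal H$ at $h_0$ is the closed set
$$\mathcal K=\Big\{\lim_{n}\,(h_n-h_0)/t_n:\ h_n\in\mathcal H,\ t_n\to0^+\Big\}\subset C(\mathcal X).$$

**Assumption 2.2.** $Th\ne Th_0$ for all $h\in\mathcal H\setminus\{h_0\}$, and $T$ is one-to-one on $\mathcal K$.

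This assumption concerns functions and places no condition on their parameters. It follows from either of two standard conditions.

- *Completeness* (Newey and Powell, 2003), in the weak form that $T$ is one-to-one on $C(\mathcal X)$. This does not involve the model at all.
- *Regularity*: $\theta_0$ is interior to $\Theta$, it is the only solution of $Th_\theta=Th_0$, and the coordinates of $\Gamma=T\nabla_\theta h_{\theta_0}$ are linearly independent.

## 3 SDML-IV Algorithm

### 3.1 An Orthogonal Loss

DML-IV regresses an estimate $\hat s$ of $\mathbb E[R\mid W]$ on $\hat Th$, where $\hat T$ estimates $T$. Its residual at the truth, $\hat s-\hat Th_0$, is of first order in both errors. Given a pilot estimate $\tilde h$, we replace $\hat s$ by
$$Y=R-\tilde h(X)+\hat T\tilde h(W).$$
For fixed $\tilde h$ and $\hat T$, equation (1) gives
$$\mathbb E[Y-\hat Th_0\mid W]=(\hat T-T)(\tilde h-h_0).$$
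A root-$N$ pilot should therefore leave no need for a first-stage rate.

The pilot uses fixed instruments. Let $\phi$ be the Hilbert-space feature map of the Gaussian kernel, so that $\langle\phi(w),\phi(w')\rangle=e^{-|w-w'|^2}$. Define
$$Mf=\mathbb E[f(X)\phi(W)]=\mathbb E[Tf(W)\phi(W)],\qquad \hat Mf=P_N[f(X)\phi(W)].$$
The map $u\mapsto\mathbb E[u(W)\phi(W)]$ is one-to-one on $L_1$, because the Gaussian has a non-vanishing Fourier transform. Hence
$$\|Mf\|\le\|Tf\|_2\le\|f\|_\infty,\qquad Mf=0\iff Tf=0.\tag{2}$$

### 3.2 Learning Causal Effects without a Rank Condition

**Algorithm 1 (SDML-IV).** Fix $\Lambda\ge1$ and a number $K\ge2$ of folds, of equal size.

1. Compute the pilot $\tilde h\in\arg\min_{h\in\mathcal H}\|P_N[(R-h(X))\phi(W)]\|$.
2. For each fold $k$, use the other folds to fit a conditional distribution $\hat F_k(\cdot\mid w)$ on $\mathcal X$ and a weight $\hat\omega_k(w)\in[1/\Lambda,\Lambda]$. Set $\hat T_kf(w)=\int f\,d\hat F_k(\cdot\mid w)$. On fold $k$, the symbols $\hat T,\hat\omega$ mean $\hat T_k,\hat\omega_k$.
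3. Compute $\bar h\in\arg\min_{h\in\mathcal H}P_N[\hat\omega\,(Y-\hat Th)^2]$, and let $\Delta=\bar h-\tilde h$.
4. Return $\hat h=\bar h$ if $\|\hat M\Delta\|\le2\|\hat T\Delta\|_N$. Otherwise return $\hat h=\tilde h$.

Step 4 checks that the fitted first stage respects (2) along the proposed update. The analysis rests on the following lemma. All proofs are in Appendix B.

**Lemma 3.1 (Differences of an analytic family).** *Let $\Theta$ be as in Assumption 2.1, and let $F$ be analytic near $\Theta$ with values in a real Banach space $E$. Let $\mathcal S$ be the closure of*
$$\left\{\frac{F(\theta)-F(\theta')}{\|F(\theta)-F(\theta')\|}:\ \theta,\theta'\in\Theta,\ F(\theta)\ne F(\theta')\right\}.$$

*(a) $\mathcal S$ is compact. For some $D<\infty$ and all $\delta\in(0,1]$, it has a $\delta$-net of size at most $(2/\delta)^D$.*

*(b) For every one-to-one bounded linear map $\Phi$ from $E$ to a normed space, $\|f\|\lesssim\|\Phi f\|$ on $F(\Theta)-F(\Theta)$. The same inequality holds for some bounded linear $\Phi$ with values in a Euclidean space.*

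*(c) If $f$ is in the tangent cone of $F(\Theta)$ at $F(\theta_0)$, then for every sequence $t_n\to0^+$ there are $\theta_n\in\Theta$ with $(F(\theta_n)-F(\theta_0))/t_n\to f$.*

From now on $\mathcal S$ refers to $F(\theta)=h_\theta$ in $C(\mathcal X)$. Put
$$v(W)=\mathbb E[U^2\mid W],\qquad \kappa=\inf_{h\in\mathcal H\setminus\{h_0\}}\frac{\|M(h-h_0)\|}{\|h-h_0\|_\infty}.$$
Call the first stage *consistent* if there is a fixed weight $\omega$ with values in $[1/\Lambda,\Lambda]$ such that, for each $k$ and each fixed $h\in\mathcal H$,
$$\|\hat T_kh-Th\|_2+\|\hat\omega_k-\omega\|_2\to0\quad\text{in probability}.$$
This can be arranged for every data distribution. Take $\hat\omega_k=1$ and let $\hat F_k$ be a nearest-neighbour distribution, since nearest-neighbour regression is universally $L_2$-consistent (Stone, 1977).

**Theorem 3.2 (Convergence of the SDML-IV estimator).** *Let Assumptions 2.1 and 2.2 hold.*

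*(a) We have $\kappa>0$. For arbitrary first-stage learners, every $N$ and every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\|\hat h-h_0\|_\infty\le\frac{L}{\kappa^2}\sqrt{\frac{\ln(2/\zeta)}{N}},$$
*where $L$ depends only on $\mathcal H,B,K,\Lambda$. Under completeness, $\kappa$ has a positive lower bound depending only on $\mathcal H$ and the law of $(X,W)$, so the bound is uniform over $h_0\in\mathcal H$.*

*(b) Suppose that the first stage is consistent and $v>0$ almost surely. Let $\mathbb G$ be the continuous centred Gaussian process on $\mathcal K$ with covariance $\mathbb E[\omega^2v\,Tf\,Tf']$. Then*
$$\sqrt N(\hat h-h_0)\ \longrightarrow\ f^*:=\arg\min_{f\in\mathcal K}\big\{\mathbb E[\omega(Tf)^2]-2\mathbb G(f)\big\}$$
*in distribution in $C(\mathcal X)$, and the minimiser is almost surely unique. Moreover $\|\hat h-h^{\rm or}\|_\infty=o_P(N^{-1/2})$ for the oracle*
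$$h^{\rm or}\in\arg\min_{h\in\mathcal H}P_N[\omega\,(Th_0+U-Th)^2].$$

*(c) If in addition regularity holds and $\hat h=h_{\hat\theta}$, then*
$$\sqrt N(\hat\theta-\theta_0)\to\mathcal N\big(0,\ J^{-1}\mathbb E[\omega^2v\,\Gamma\Gamma^\top]J^{-1}\big),\qquad J=\mathbb E[\omega\,\Gamma\Gamma^\top].$$
*When $\omega=1/v$, the covariance is $\mathbb E[\Gamma\Gamma^\top/v]^{-1}$, Chamberlain's bound for model (1).*

Part (c) recovers the classical conclusion, and is the corrected counterpart of the theorem of Shao et al. Parts (a) and (b) are the new results.

The limit in (b) need not be Gaussian. Take $h_\theta(a)=\theta_1\tanh(a+\theta_2)$ on $[-1,1]$, with $\Theta=[-1,1]^2$, $h_0=0$ and a complete instrument. Then $\mathcal K$ is a union of linearly independent lines, so it has infinite-dimensional span but contains no plane. A symmetric Gaussian law on $\mathcal K$ would be supported on one line. The law of $f^*$ is symmetric, but any other line attains a smaller criterion value with positive probability.

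### 3.3 Suboptimality Bounds

Let $\hat\pi(c)\in\arg\max_{a\in\mathcal A}\hat h(c,a)$.

**Theorem 3.3 (Suboptimality bounds).** *Let Assumptions 2.1 and 2.2 hold, with $h_\theta(x)$ jointly analytic for all real $(\theta,x)$. Let $\mathcal A$ and the support $\mathcal C'$ of $P_{\rm test}$ be compact. Suppose that $\mathcal C'\times\mathcal A\subseteq\mathcal X$, or that $\mathcal X$ has an interior point. Then the following hold for arbitrary first-stage learners.*

*(a) With probability at least $1-\zeta$, $\mathrm{subopt}(\hat\pi)\lesssim\sqrt{\ln(2/\zeta)/N}$.*

*(b) If the optimal action is unique for $P_{\rm test}$-almost every context, then $\mathbb E\,\mathrm{subopt}(\hat\pi)=o(N^{-1/2})$.*

*(c) If $h_0(c,\pi^*(c))-h_0(c,a)\ge\mu|a-\pi^*(c)|^2$ on $\mathcal C'\times\mathcal A$ for some $\mu>0$, then $\mathrm{subopt}(\hat\pi)\lesssim\ln(2/\zeta)/(\mu N)$ with probability at least $1-\zeta$.*

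The test contexts may thus lie outside the training support, provided that the same network represents $h_0$ there.

## 4 Lower Bounds

### 4.1 Incomplete Instruments

We first drop Assumption 2.2. Define
$$\Omega(t)=\max\{\|h-h_0\|_\infty:\ h\in\mathcal H,\ \|T(h-h_0)\|_2\le t\}.$$
Let $\mathcal P_N$ consist of the pairs $(P',h')$, of a data law and a true function, that satisfy Assumption 2.1, share the given law of $(X,W)$, and have $\|T(h'-h_0)\|_2\le N^{-1/2}$.

**Theorem 4.1 (Local minimax rate).** *Under Assumption 2.1 alone, there is a rational $\alpha\in[0,1]$ with $\Omega(t)\asymp t^\alpha$ on $(0,1]$.*

*(a) Uniformly over $\mathcal P_N$, with probability at least $1-\zeta$, the pilot satisfies*
$$\|T(\tilde h-h')\|_\infty\lesssim\sqrt{\ln(2/\zeta)/N},\qquad\|\tilde h-h'\|_\infty\lesssim(\ln(2/\zeta)/N)^{\alpha/2}.$$

*(b) Suppose that $\mathbb E[\mathrm{Var}(R\mid X,W)\mid W]\ge v_0>0$. Then every estimator, even one given the law of $(X,W)$, has uniform error $\gtrsim N^{-\alpha/2}$ with probability at least $1/4$ at some pair in $\mathcal P_N$.*

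The pilot therefore attains the optimal rate in model (1) without knowing $\alpha$.

### 4.2 Non-Analytic Activations

Say that a continuous activation $\sigma$ has a *kink of order* $q\ge1$ at $t_0$ if it agrees, to the left and right of $t_0$, with functions $\sigma_-$ and $\sigma_+$ that are $C^\infty$ near $t_0$, and $\sigma_+-\sigma_-$ vanishes there to order exactly $q$. ReLU has $q=1$ and the standard ELU has $q=2$.

Fix $b>|t_0|$. Let $\mathcal H_m$ be the class of networks $\sum_{j=0}^m u_j\sigma(\beta_ja+\beta'_j)$ on $[-1,1]$ with all coefficients in $[-b,b]$.

**Theorem 4.2 (Kinks rule out root-$N$ rates).** *There is one complete law of $(A,Z)$, with uniform marginals on $[-1,1]$ and no context, that has the following property. Let $\sigma$ have a kink of order $q$, and let $m>q$ and $N\ge2$. For every estimator there is an IV model with this law, $h_0\in\mathcal H_m$, uniformly bounded $R$ and $Z\perp\!\!\!\perp\epsilon$, in which*
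$$\|\hat h-h_0\|_\infty\gtrsim N^{-q/(2m)}$$
*with probability at least $1/4$. The same statement holds for the suboptimality of every policy learner. For ReLU with four hidden units, both lower bounds can be raised to order $1/\ln N$.*

A continuous activation made of pieces that extend analytically across their endpoints is either analytic or has a kink. Theorems 3.2 and 4.2 therefore decide, for every such activation, whether the root-$N$ guarantee holds for all architectures and complete instruments.

## 5 Conclusion

For analytic networks, completeness of the instrument is enough for root-$N$ estimation and policy learning. A consistent first stage then gives the oracle limit law, including at singular points.

The results concern a fixed, correctly specified class and exact optimisation. The constants come from compactness and can be very large for wide networks or weak instruments. Quantifying them, and analysing gradient-based versions of Algorithm 1, are left open.

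## References

- Alberti, Poletti, Sanna and Santacesaria (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
- Cârstea (2026). Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354.
- Chamberlain (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.
- Chernoff (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25.
- Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Dikkala, Lewis, Mackey and Syrgkanis (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.
- Domínguez and Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72.
- Dovonon and Hall (2018). The asymptotic properties of GMM and indirect inference under second-order identification. *J. Econometrics* 205.
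- van den Dries and Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Drton (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37.
- Geyer (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* 22.
- Ghassami, Robins and Rotnitzky (2025). Debiased ill-posed regression. arXiv:2505.20787.
- Grohs and Trödler (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Hartford, Lewis, Leyton-Brown and Taddy (2017). Deep IV. *ICML*.
- Jain and Marcus (1975). Central limit theorems for C(S)-valued random variables. *J. Funct. Anal.* 19.
- Kang, Liu and Shi (2026). Flow-based nonparametric instrumental variables regression. arXiv:2612.22091.
- Kim and Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Kruiniger (2023). Large sample properties of GMM estimators under second-order identification. arXiv:2307.13475.
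- Newey (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58.
- Newey and Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Rynkiewicz (2013). Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.
- Shao, Soleymani, Quinzan and Kwiatkowska (2024). Learning decision policies with instrumental variables through double machine learning. arXiv:2405.08498.
- Shao, Soleymani, Quinzan and Kwiatkowska (2025). Double machine learning for conditional moment restrictions. arXiv:2506.14950.
- Stone (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Zhang, Imaizumi, Schölkopf and Muandet (2020). Maximum moment restriction for instrumental variable regression. arXiv:2010.07684.

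# Appendix

## A The Loss Function of DML-IV

Shao et al. (2024) use $\psi=(s-Th_\theta)^2$ as a score and state the asymptotic variance $J_0^{-1}\mathbb E[\psi\psi^\top]J_0^{-\top}$, where $J_0=\partial_\theta\mathbb E\psi$ at the truth. There $\psi$ vanishes identically. Also $J_0=0$, since $\theta_0$ is an interior minimiser of $\mathbb E\psi$. The variance is therefore undefined. We read their non-singularity requirement as the regularity condition of Section 2.4.

Even under regularity, nuisance errors of order $o(N^{-1/4})$ do not give a root-$N$ rate for this loss. Take $h_\theta(a)=\theta a$, $\Theta=[-2,2]$, $\theta_0=1$, $Z$ uniform on $\{\pm1\}$ and $\mathbb E[A\mid Z]=Z$. Use $\hat T=T$ and the shrunken estimate $\hat s=(1-N^{-1/3})Z$. The empirical loss is $(1-N^{-1/3}-\theta)^2$, so $\sqrt N(\hat\theta-\theta_0)=-N^{1/6}$. This is why Algorithm 1 changes the second stage.

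## B Omitted Proofs

We use the following published results.

- **(F1)** If $\xi_1,\dots,\xi_n$ are independent and centred in a separable Hilbert space, with $\|\xi_i\|\le b$, then $\mathbb P(\|\sum_i\xi_i\|\ge t)\le2e^{-t^2/(2nb^2)}$ (Pinelis, 1994).
- **(F2)** Let a compact metric space have polynomial covering numbers. Then i.i.d. centred, uniformly bounded and uniformly Lipschitz random functions on it satisfy the central limit theorem in the uniform norm (Jain and Marcus, 1975).
- **(F3)** Consider a continuous Gaussian process on a $\sigma$-compact metric space whose increments between distinct points have positive variance. Almost surely it has at most one minimiser (Kim and Pollard, 1990, Lemma 2.6).
- **(F4)** Call a set *definable* if it is given by a first-order formula in polynomials and analytic functions restricted to compact boxes. Every point in the closure of a definable set is the endpoint of a continuous curve that otherwise lies in the set. A definable function on $(0,1]$ either vanishes near $0$ or is asymptotic there to a non-zero multiple of a rational power (van den Dries and Miller, 1996).

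### B.1 Geometry of Analytic Classes

The next proof is the usual argument for Grauert–Hironaka division, run with coefficients in a Banach space.

**Lemma B.1.** *Let $F$ be analytic near $u^*\in\mathbb R^n$, with values in a real Banach space $E$. There are $\ell_1,\dots,\ell_m\in E^*$ of norm at most one and $E$-valued analytic maps $G_1,\dots,G_m$ such that, near $u^*$,*
$$F(u)=\sum_{j=1}^m\ell_j(F(u))\,G_j(u).$$

*Proof.* Take $u^*=0$. Let $I$ be the ideal of real analytic germs generated by $\{\ell\circ F:\ell\in E^*\}$. If $I=0$, every Taylor coefficient of $F$ vanishes and there is nothing to prove.

Choose rationally independent $\lambda_1,\dots,\lambda_n>0$, and give an exponent $\nu\in\mathbb N^n$ the weight $\lambda\cdot\nu$. The *initial exponent* of a non-zero germ is the exponent of least weight that occurs in it. The set $\mathcal E$ of initial exponents of elements of $I$ is stable under adding $\mathbb N^n$. By Dickson's lemma it is a finite union of sets $\nu_j+\mathbb N^n$. Partition it into sets $\mathcal E_j\subseteq\nu_j+\mathbb N^n$. Choose $p_j=u^{\nu_j}+q_j\in I$ such that every exponent of $q_j$ has weight greater than $\lambda\cdot\nu_j$.

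For a power series $H=\sum_\nu H_\nu u^\nu$, put $\|H\|_\rho=\sum_\nu\|H_\nu\|\rho^{\lambda\cdot\nu}$. The $E$-valued series of finite norm form a Banach space and converge near $0$. For scalar $q$ we have $\|qH\|_\rho\le\|q\|_\rho\|H\|_\rho$. By dominated convergence we can fix $\rho>0$ so small that $\|F\|_\rho<\infty$ and $\|q_j\|_\rho\le\frac12\rho^{\lambda\cdot\nu_j}$ for all $j$.

Sorting monomials according to the partition defines linear maps $D_j$ and $D_0$ with
$$H=\sum_ju^{\nu_j}D_jH+D_0H,\qquad\sum_j\rho^{\lambda\cdot\nu_j}\|D_jH\|_\rho\le\|H\|_\rho,$$
where $D_0H$ has no exponent in $\mathcal E$. The operator $\Psi H=\sum_jq_jD_jH$ thus has norm at most $1/2$. For $H=(1+\Psi)^{-1}F$ we obtain
$$F=H+\Psi H=\sum_jp_jD_jH+D_0H.$$
For every $\ell\in E^*$, this shows that $\ell\circ D_0H\in I$. That germ has no exponent in $\mathcal E$, so it is zero. By Hahn–Banach, $D_0H=0$.

Finally, write each $p_j$ as a finite combination of germs $\ell\circ F$ with analytic coefficients, collect terms, and rescale the functionals. ∎

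*Proof of Lemma 3.1.* (a) Apply Lemma B.1 to $u=(\theta,\theta')\mapsto F(\theta)-F(\theta')$ at each point of $\Theta^2$. Cover $\Theta^2$ by finitely many closed balls on which the representation holds and the $G_j$ are Lipschitz. On each ball a normalised difference equals $\sum_jy_jG_j(u)$ with $|y_j|\le1$. So $\mathcal S$ is a closed subset of a finite union of Lipschitz images of compact Euclidean sets. This gives both claims.

(b) The continuous function $f\mapsto\|\Phi f\|$ is positive on the compact set $\mathcal S$, hence bounded below there. For the second claim, let $\Phi$ list all the functionals $\ell_j$ in the finite cover, and use that the $G_j$ are bounded.

(c) Suppose that $(F(\theta'_n)-F(\theta_0))/t'_n\to f$ with $t'_n\to0^+$. Pass to a subsequence with $\theta'_n\to\theta^*$. Apply Lemma B.1 to $F-F(\theta_0)$ at $\theta^*$, and write $\ell=(\ell_1,\dots,\ell_m)$. Taking limits gives $f=\sum_j\ell_j(f)G_j(\theta^*)$.

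The point $(\theta^*,0,\ell(f))$ lies in the closure of the definable set
$$\{(\theta,t,y):\ \theta\in\Theta,\ t>0,\ \ell(F(\theta)-F(\theta_0))=ty\}.$$
By (F4), a continuous curve $(\theta(s),t(s),y(s))$ starts at that point and lies in the set for $s>0$. For large $n$, let $s_n$ be the first time at which $t(s)=t_n$. It exists and tends to $0$ by the intermediate value theorem. Then
$$(F(\theta(s_n))-F(\theta_0))/t_n=\sum_jy_j(s_n)G_j(\theta(s_n))\to f.\qquad∎$$

### B.2 SDML-IV Convergence Guarantees

For $f\in\mathcal S$ and $j\ge1$, let $f^{(j)}$ be a nearest point in the $2^{-j}$-net of Lemma 3.1(a). Put $f^{(0)}=0$.

**Lemma B.2.** *Let $\xi_1(f),\dots,\xi_n(f)$ be independent, centred, Hilbert-valued and linear in $f\in C(\mathcal X)$, with $\|\xi_i(f)\|\le b\|f\|_\infty$. With probability at least $1-\zeta$, for all $j\ge0$,*
$$\sup_{f\in\mathcal S}\Big\|n^{-1/2}\sum_i\xi_i(f-f^{(j)})\Big\|\lesssim b\,2^{-j}\sqrt{j+\ln(2/\zeta)},$$
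*with a constant depending only on $D$.*

*Proof.* At level $l\ge1$ there are at most $4^{D(l+1)}$ increments $f^{(l)}-f^{(l-1)}$, each of norm at most $3\cdot2^{-l}$. By (F1) and a union bound, outside probability $2^{-l}\zeta$ each of them contributes $\lesssim b2^{-l}\sqrt{l+\ln(2/\zeta)}$. Sum over $l>j$. ∎

*Proof of Theorem 3.2(a).* Let $\mathcal S_0\subseteq\mathcal S$ be the closure of the functions $(h-h_0)/\|h-h_0\|_\infty$. Since $\mathcal H$ is compact, each $f\in\mathcal S_0$ is either one of these functions or a unit vector in $\mathcal K$. As $0\in\mathcal K$, Assumption 2.2 gives $Tf\ne0$ in both cases. By (2) and compactness, $0<\kappa\le1$. Under completeness, $\kappa\ge\min_{f\in\mathcal S}\|Mf\|>0$ for every $h_0$.

Let $\tau=L_0\sqrt{\ln(2/\zeta)/N}$, with $L_0=L_0(\mathcal H,B,K,\Lambda)$ large enough. With probability at least $1-\zeta$, for all $f\in\mathcal H-h_0$,
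$$\|P_N[U\phi]\|\le\tau,\qquad\|\hat Mf-Mf\|\le\tau,\qquad|P_N[\hat\omega U\hat Tf]|\le\tau\|f\|_\infty.\tag{3}$$
The first bound is (F1), and the second is Lemma B.2 with $j=0$. For the third, apply that lemma on each fold, conditionally on the fitted $\hat T_k,\hat\omega_k$. The summands are centred by (1) and bounded by $2B\Lambda\|f\|_\infty$.

Work on the event (3), and put $\tilde e=\tilde h-h_0$ and $\bar e=\bar h-h_0$. Comparing the pilot with $h_0$ gives $\|P_N[U\phi]-\hat M\tilde e\|\le\|P_N[U\phi]\|$. Therefore
$$\|\hat M\tilde e\|\le2\tau,\qquad\|M\tilde e\|\le3\tau,\qquad\|\tilde e\|_\infty\le3\tau/\kappa.\tag{4}$$
This settles the case in which the pilot is returned.

Otherwise, let $y=\|\hat T\Delta\|_N$. The test in Step 4 gives
$$\kappa\|\bar e\|_\infty\le\|M\bar e\|\le\|\hat M\Delta\|+\|\hat M\tilde e\|+\tau\le2y+3\tau.\tag{5}$$
Since $Y-\hat Th=U-\tilde e(X)-\hat T(h-\tilde h)$, comparing $\bar h$ with $\tilde h$ in Step 3 gives
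$$y^2/\Lambda\le2P_N[\hat\omega\,\hat T\Delta\,(U-\tilde e(X))]\le2\tau(\|\bar e\|_\infty+\|\tilde e\|_\infty)+2\Lambda y\|\tilde e\|_\infty.$$
Insert (4) and (5), and set $x=\Lambda^2\tau/\kappa$. Then $y^2\le10xy+12x^2$, so $y\le12x$. Now (5) yields $\|\bar e\|_\infty\le27\Lambda^2\tau/\kappa^2$. ∎

*Proof of Theorem 3.2(b).* Define
$$\mathcal K_N=\sqrt N(\mathcal H-h_0),\qquad\mathbb G_N(f)=\sqrt NP_N[\omega U\,Tf],\qquad Q_N(f)=\mathbb E[\omega(Tf)^2]-2\mathbb G_N(f).$$
The sets $\mathcal K_N$ and $\mathcal K$ lie in the cone $\{tf:t\ge0,f\in\mathcal S\}$, whose bounded subsets are relatively compact. By (F2), $\mathbb G_N$ converges in distribution in $C(\mathcal S)$ to a Gaussian process $\mathbb G$. Extend $\mathbb G$ to the cone by homogeneity, and let $Q$ be $Q_N$ with $\mathbb G$ in place of $\mathbb G_N$.

*Step 1: removing the first stage.* The operators $\hat T_k$ and $T$ are linear contractions in the uniform norm. Consistency therefore extends from $\mathcal H$ to each element of its closed span, which contains $\mathcal S$. We claim that, uniformly over $f,f'\in\mathcal S$,
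$$\begin{aligned}
P_N[\hat\omega\,\hat Tf\,\hat Tf']&=\mathbb E[\omega\,Tf\,Tf']+o_P(1),\\
P_N[\hat\omega\,\hat Tf\,f'(X)]&=\mathbb E[\omega\,Tf\,Tf']+o_P(1),\\
\sqrt NP_N[\hat\omega U\hat Tf]&=\mathbb G_N(f)+o_P(1).
\end{aligned}\tag{6}$$
For fixed $f,f'$, the first two lines follow from consistency and the conditional Chebyshev inequality on each fold. Both sides are Lipschitz in $(f,f')$ with a deterministic constant, so finite nets give uniformity. The same argument applies with both weights replaced by $1$.

For the third line, consider $\xi_i(f)=U_i(\hat\omega_k\hat T_kf-\omega Tf)(W_i)$ on fold $k$. For fixed $f$ it is conditionally centred, with variance at most $4B^2\|\hat\omega_k\hat T_kf-\omega Tf\|_2^2=o_P(1)$. This proves the claim on each finite net. Lemma B.2 bounds the remainder $f-f^{(j)}$ uniformly in $N$, and we let $j\to\infty$.

*Step 2: approximate minimisation.* Put $\tilde f=\sqrt N\tilde e$ and $\bar f=\sqrt N\bar e$. By (4), $\tilde f=O_P(1)$. Subtract from the second-stage loss its value at $h_0$ and multiply by $N$. This shows that $\bar f$ minimises, over $\mathcal K_N$,
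$$\hat Q_N(f)=P_N[\hat\omega(\hat Tf)^2]-2\sqrt NP_N[\hat\omega U\hat Tf]+2P_N[\hat\omega\,\hat Tf\,(\tilde f(X)-\hat T\tilde f)].$$
By (6), uniformly over $\mathcal K_N$,
$$|\hat Q_N(f)-Q_N(f)|\le o_P(1)\,(\|f\|_\infty+\|f\|_\infty^2).$$
By (2) we also have $Q_N(f)\ge\kappa^2\|f\|_\infty^2/\Lambda-O_P(1)\|f\|_\infty$ on $\mathcal K_N$. Both criteria vanish at $0$, so their minimisers are $O_P(1)$. Consequently
$$\bar f=O_P(1),\qquad Q_N(\bar f)-\min_{\mathcal K_N}Q_N=o_P(1).\tag{7}$$
The same argument with $(\tilde h,\hat T,\hat\omega)=(h_0,T,\omega)$ proves (7) for $f^{\rm or}=\sqrt N(h^{\rm or}-h_0)$.

*Step 3: the limit.* For distinct $f,f'\in\mathcal K$, Assumption 2.2 and $v>0$ give
$$\mathrm{Var}(Q(f)-Q(f'))=4\,\mathbb E[\omega^2v\,(T(f-f'))^2]>0.$$
By (F3), $Q$ almost surely has at most one minimiser on the $\sigma$-compact set $\mathcal K$.

The vector formed by $\mathbb G_N$, $\bar f$, $f^{\rm or}$ and their two optimality gaps in (7) is tight. From any subsequence take a weakly convergent one, and use Skorokhod's representation to make the convergence almost sure. The limits of $\bar f$ and $f^{\rm or}$ lie in $\mathcal K$ by its definition.

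By Lemma 3.1(c), each $f\in\mathcal K$ is a limit of points $f_N\in\mathcal K_N$, and then $Q_N(f_N)\to Q(f)$. Passing to the limit in (7) shows that both limits minimise $Q$ on $\mathcal K$. So $f^*$ exists, and both limits equal it. As the subsequence was arbitrary, $\bar f\to f^*$ in distribution and $\|\bar f-f^{\rm or}\|_\infty=o_P(1)$.

*Step 4: the acceptance test.* Let $g=\bar f-\tilde f$. By Lemma B.2, (2) and the unweighted first line of (6),
$$\|\hat Mg\|\le\|Tg\|_2+o_P(1),\qquad\|\hat Tg\|_N=\|Tg\|_2+o_P(1).$$
Rejection means $\|\hat Mg\|>2\|\hat Tg\|_N$, which forces $\|Tg\|_2\le o_P(1)$. So, whether or not the test rejects, $\hat f=\sqrt N(\hat h-h_0)$ satisfies $\|T(\hat f-\bar f)\|_2=o_P(1)$.

Now suppose that $f_N,f'_N\in\mathcal K_N$ are bounded deterministic sequences with $\|T(f_N-f_N')\|_2\to0$. Their subsequential limits lie in $\mathcal K$, where $T$ is one-to-one, so compactness gives $\|f_N-f_N'\|_\infty\to0$. Since $\hat f$ and $\bar f$ are $O_P(1)$, it follows that $\|\hat f-\bar f\|_\infty=o_P(1)$. ∎

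*Proof of Theorem 3.2(c).* Under regularity, $h_{\theta_n}\to h_0$ implies $\theta_n\to\theta_0$, and $\|h_\theta-h_0\|_\infty\asymp|\theta-\theta_0|$. Hence $\mathcal K=\{u^\top\nabla_\theta h_{\theta_0}:u\in\mathbb R^d\}$, which also verifies Assumption 2.2. By part (a) and Taylor's theorem,
$$\hat f=\sqrt N(\hat\theta-\theta_0)^\top\nabla_\theta h_{\theta_0}+o_P(1).$$
In the coordinates $u$, the limiting criterion is $u^\top Ju-2u^\top\xi$ with $\xi\sim\mathcal N(0,\mathbb E[\omega^2v\,\Gamma\Gamma^\top])$. Its minimiser is $J^{-1}\xi$. ∎

### B.3 Suboptimality

*Proof of Theorem 3.3.* We first show that, for some $L_1$ and all $f\in\mathcal H-h_0$,
$$|f(x)|\le L_1\|f\|_\infty,\qquad|f(x)-f(x')|\le L_1\|f\|_\infty|x-x'|\qquad(x,x'\in\mathcal C'\times\mathcal A),\tag{8}$$
where $\|f\|_\infty$ is still the norm on $\mathcal X$.

Take closed balls containing $\Theta$ and $\mathcal X\cup(\mathcal C'\times\mathcal A)$. The function $h_\theta(x)$ extends boundedly and holomorphically to a product of convex complex neighbourhoods of these balls. Let $E$ be the real Banach space of bounded holomorphic functions on the second neighbourhood that are real at real points. By Cauchy's estimates, $\theta\mapsto h_\theta\in E$ is analytic, and the norm of $E$ dominates the Lipschitz norm on the ball.

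If $\mathcal X$ has an interior point, the restriction $E\to C(\mathcal X)$ is one-to-one, and Lemma 3.1(b) gives (8). If $\mathcal C'\times\mathcal A\subseteq\mathcal X$, apply the lemma instead to the inclusion $\mathrm{Lip}(\mathcal X)\to C(\mathcal X)$.

Let $f=\hat h-h_0$, $e=\|f\|_\infty$ and $r(c)=h_0(c,\pi^*(c))-h_0(c,\hat\pi(c))$. Optimality of $\hat\pi$ for $\hat h$ gives $r(c)\le f(c,\hat\pi(c))-f(c,\pi^*(c))$. By (8),
$$r(c)\le2L_1e,\qquad r(c)\le L_1e\,|\hat\pi(c)-\pi^*(c)|.\tag{9}$$
The first inequality and Theorem 3.2(a) prove (a). Under quadratic growth, the second gives $r(c)\le L_1^2e^2/\mu$, which proves (c).

For (b), let $\rho_c(t)$ be the largest distance from $\pi^*(c)$ to an action whose value is within $t$ of optimal. Put $\rho(t)=\int\rho_c(t)\,dP_{\rm test}(c)$. The function $\rho$ is bounded, and it tends to $0$ as $t\to0$ by uniqueness, compactness and dominated convergence. By (9) and Cauchy–Schwarz,
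$$\mathbb E\,\mathrm{subopt}(\hat\pi)\le L_1(\mathbb Ee^2)^{1/2}\big(\mathbb E\rho(2L_1e)^2\big)^{1/2}.$$
Theorem 3.2(a) gives $\mathbb Ee^2=O(1/N)$, and the last factor tends to zero. ∎

### B.4 Lower Bounds

*Proof of Theorem 4.1.* Apply the second claim of Lemma 3.1(b) to $h_\theta\in C(\mathcal X)$ and to $Th_\theta\in L_2$. This gives analytic maps $p_1,p_2$ into Euclidean spaces with
$$|p_1(\theta)|\asymp\|h_\theta-h_0\|_\infty,\qquad|p_2(\theta)|\asymp\|T(h_\theta-h_0)\|_2.$$
Up to constant rescalings of its argument and value, $\Omega$ is thus bounded above and below by the definable function $t\mapsto\max\{|p_1(\theta)|:\theta\in\Theta,\ |p_2(\theta)|\le t\}$. Connectedness and (2) give $\Omega(t)\ge t$ for small $t$, and $\Omega$ is monotone and bounded. By (F4), $\Omega(t)\asymp t^\alpha$ for a rational $\alpha\in[0,1]$.

Next apply Lemma 3.1(b) to $Th_\theta\in L_\infty$ and the one-to-one map $u\mapsto\mathbb E[u\phi]$. This gives
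$$\|Tf\|_\infty\lesssim\|Mf\|\le\|Tf\|_2\qquad(f\in\mathcal H-\mathcal H).\tag{10}$$

(a) The second inequality of (4) did not use Assumption 2.2. Under $(P',h')$ it gives $\|M(\tilde h-h')\|\le3\tau$, and (10) gives the first claim. Both $T\tilde h$ and $Th'$ are then within $O(\tau)$ of $Th_0$ in $L_2$. So both $\tilde h$ and $h'$ are within $O(\tau^\alpha)$ of $h_0$.

(b) Let $P$ be the data law, and let $h'$ attain $\Omega(\gamma/\sqrt N)$ for a small constant $\gamma\in(0,1]$. Put $\xi=R-\mathbb E[R\mid X,W]$ and $v_1=\mathbb E[\xi^2\mid W]\ge v_0$, and define
$$\frac{dP'}{dP}=1+\frac{\xi\,T(h'-h_0)}{v_1}.$$
By (10), this is non-negative when $\gamma$ is small. Since $\mathbb E[\xi\mid X,W]=0$, it is a density and leaves the law of $(X,W)$ unchanged. Moreover,
$$\mathbb E_{P'}[R-h'(X)\mid W]=-T(h'-h_0)+\mathbb E[\xi^2\mid W]\,T(h'-h_0)/v_1=0.$$
So $(P',h')\in\mathcal P_N$.

We have $\chi^2(P',P)\le\gamma^2/(Nv_0)$. The $N$-sample laws are therefore within total variation $\frac12(e^{\gamma^2/v_0}-1)^{1/2}$, which is at most $1/2$ for small $\gamma$. Every test between them errs with probability at least $1/4$ under one of the two. Hence every estimator has error at least $\frac12\|h'-h_0\|_\infty\gtrsim N^{-\alpha/2}$ with that probability. ∎

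*Proof of Theorem 4.2.* **The design.** Let $A^*$ and $Z$ be independent and uniform on $[-1,1]$, and let $p(z)=e^{-1/|z|}$. Given $(A^*,Z)$, set $A=Z$ with probability $p(Z)p(A^*)$, and $A=A^*$ otherwise. Then
$$Tf(z)=\mathbb Ef(A^*)+p(z)\,\mathbb E[p(A^*)(f(z)-f(A^*))].$$
Symmetry in $(A^*,Z)$ shows that $A$ is uniform and that
$$\mathbb E[f(Z)Tf(Z)]=(\mathbb Ef(A^*))^2+\tfrac12\mathbb E\big[p(Z)p(A^*)(f(Z)-f(A^*))^2\big].$$
If $Tf=0$, then $f$ is constant with mean zero. The design is therefore complete.

**The functions.** Let $s(a)=\sigma(t_0+\beta a)$, where $\beta>0$ is so small that $|t_0|+\beta\le b$ and the two smooth branches describe $s$ on $[-2,2]$. For $0<\delta\le1/(2m)$, take the finite difference
$$f(a)=b\,2^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj s(a+j\delta).$$
Then $\pm f\in\mathcal H_m$. An $m$-th difference of a smooth function is $O(\delta^m)$, which gives three facts for small $\delta$.

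1. $|f|\lesssim\delta^m$ outside $(-m\delta,0)$.
2. $|\mathbb Ef(A^*)|\lesssim\delta^m$. Indeed, the integral of $f$ is given by $m$-th differences at $\pm1$ of an antiderivative of $s$.
3. $\max f-\min f\gtrsim\delta^q$. At $a=-(m-1)\delta$ only the last summand lies to the right of the kink, so $f(a)$ is a non-zero multiple of $(\sigma_+-\sigma_-)(t_0+\beta\delta)$ plus $O(\delta^m)$. Compare this with $f(1)=O(\delta^m)$, and recall that $m>q$.

**The two models.** Let $\xi$ be independent of $(A^*,Z,A)$, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Take
$$h_0=\pm f,\qquad\epsilon=\xi\mp(f(A^*)-\mathbb Ef(A^*)).$$
The noise is bounded, centred and independent of $Z$. The outcome is $R=\xi\pm\eta$, where $\eta=f(A)-f(A^*)+\mathbb Ef(A^*)$. By facts 1 and 2,
$$\mathbb E\eta^2\le2(\mathbb Ef(A^*))^2+8\,\mathbb E[p(Z)f(Z)^2]\lesssim\delta^{2m}+e^{-1/(m\delta)}\lesssim\delta^{2m}.$$

The square root of the density of $\xi$ has a square-integrable weak derivative on $\mathbb R$. Conditioning on $(A^*,Z,A)$ therefore bounds the squared Hellinger distance between the two $N$-sample laws by a constant times $N\mathbb E\eta^2$. For $\delta=\gamma N^{-1/(2m)}$ with $\gamma$ small, their total variation distance is at most $1/2$.

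The uniform errors of any function relative to $f$ and $-f$ sum to at least $\max f-\min f$. The suboptimalities of any action in the two models sum to exactly this quantity. The testing argument from the preceding proof and fact 3 give both lower bounds.

**ReLU.** Take $m=3$. Third differences annihilate the linear pieces of $s$ and the quadratic pieces of its antiderivative. Thus $f$ vanishes outside $(-3\delta,0)$ and has mean zero, so $\mathbb E\eta^2\lesssim e^{-1/(3\delta)}$. We may then take $\delta=\gamma/\ln N$, and fact 3 gives the bound of order $1/\ln N$. ∎
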